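# A Short Proof of the Description of the Steiner Equivalent Subgraph Polyhedra for Strongly Connected Series-Parallel Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hadjar's theorem states that, for a strongly connected series-parallel digraph and any set of terminals, the Steiner dicut and nonnegativity inequalities describe the dominant of the Steiner equivalent subgraph polytope. We give a short, elementary proof that colours the arcs one node at a time. For the same digraphs and at least two terminals, the proof also yields an integer packing theorem: under nonnegative integer capacities, the largest number of Steiner equivalent subgraphs that can be packed equals the least capacity of a Steiner dicut.

**Key Words:** Steiner equivalent subgraphs, Steiner dicuts, series-parallel graphs, packing, polyhedra.

## 1 Introduction

Consider a strongly connected digraph $G=(V,A)$, with no loops but possibly with parallel arcs, and a set $S\subseteq V$ of *terminals*. A subgraph $(V,A')$ is a *Steiner equivalent subgraph* if it contains a dipath from every terminal to every other terminal. The convex hull of the incidence vectors of these subgraphs is denoted by $SESP(G,S)$, and its dominant by $DSESP(G,S)=SESP(G,S)+\mathbb R^A_+$.

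For $W\subseteq V$, write $\delta^+(W)$ for the set of arcs leaving $W$. This set is a *Steiner dicut* when $W$ and $V\setminus W$ both contain terminals. With the usual notation $x(A')=\sum_{e\in A'}x(e)$, every point of $SESP(G,S)$ satisfies

$$x(\delta^+(W))\ge 1\quad\text{for every Steiner dicut }\delta^+(W),\tag{1}$$

$$x(e)\ge 0\quad\text{for every }e\in A,\tag{2}$$

$$x(e)\le 1\quad\text{for every }e\in A.\tag{3}$$

Let $DP(G,S)$ be the polyhedron defined by (1)–(2), and $P(G,S)$ the one defined by (1)–(3). Because of (2), restricting (1) to minimal Steiner dicuts, as in [6], gives the same polyhedra.

The digraph $G$ is *series-parallel* if its underlying undirected graph has no $K_4$ minor. For such digraphs and $S=V$, the equality $DSESP=DP$ is due to Chopra [2], and $SESP=P$ to Margot and Schaffers [9]. Hadjar [6] extended both to arbitrary $S$, and his is the only proof of the Steiner case known to us. It examines a fractional extreme point of a minimal counterexample through nine claims, uncrosses tight dicuts, and lifts convex combinations from minors in three separate constructions.

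The aim of this note is to replace that analysis with a direct induction having a single extension rule, which treats terminals and other nodes alike. We construct $k$ subgraphs at once and connect every node to a root in as many of them as its cuts allow. The induction works because we also require anti-parallel arcs to share as few subgraphs as possible.

Several ingredients come from earlier work. Reducing at a node with two neighbours and moving that node across a cut are used in [6], and part (b) of our Claim 1 is a quantitative relative of Claim 9 there. Recording how often each non-terminal is used is the idea behind the node variables of Goemans [5] and of Margot, Prodon and Liebling [8]. Covering each node as often as its connectivity to a root permits is modelled on the arborescence packing theorem of Bang-Jensen, Frank and Jackson [1]. Lemma 2 is an exchange argument in the spirit of de Werra's balanced colourings [3]. A related packing problem on series-parallel digraphs, arising from Woodall's conjecture, was solved by Lee and Wakabayashi [7].

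Section 2 contains the proof, together with the packing theorem. Section 3 applies the packing theorem to Steiner dicuts, and Section 4 closes with some remarks.

We need a little more terminology. A set *separates* two nodes if it contains exactly one of them. Given arc capacities $x$, the *capacity* of a node set $W$ is $x(\delta^+(W))$. A *2-tree* is a graph grown from a single edge by repeatedly adding a new node adjacent to the two ends of an existing edge.

## 2 $DSESP(G,S)$ and $SESP(G,S)$ by arc colouring

We begin with two lemmas. The first contains all that we use about series-parallel graphs.

**Lemma 1** *Let $H$ be a simple graph with at least two nodes and no $K_4$ minor, and let $r$ be one of its nodes. Then $H$ is a spanning subgraph of a 2-tree grown from an edge incident with $r$.*

**Proof.** It is classical that the edge-maximal simple graphs with at least two nodes and no $K_4$ minor are the 2-trees (see [4, Section 7.3]). It remains to see that a 2-tree $T$ can be grown from any of its edges $e$. We use induction, the case of a single edge being trivial. Let $v$ be the last node added, and $u,w$ its neighbours. If $e$ is not incident with $v$, grow $T-v$ from $e$ and add $v$ last. If $e=uv$, say, add $w$ first and then grow $T-v$ from $uw$. □

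Call a pair $(F,B)$ of subsets of a finite set $M$ *balanced in $M$* if $F\cap B=\emptyset$ or $F\cup B=M$. Equivalently, $M$ can be ordered so that $F$ is an initial segment and $B$ is a final segment: list $F\setminus B$ first and $B\setminus F$ last.

**Lemma 2** *Let $(F,B)$ be balanced in $M$, with $|F|\le p_1+p_2$ and $|B|\le q_1+q_2$, where $p_1,p_2,q_1,q_2$ are nonnegative integers. There are partitions $F=F_1\cup F_2$ and $B=B_1\cup B_2$, with empty parts allowed, such that $|F_h|\le p_h$, $|B_h|\le q_h$ and $(F_h,B_h)$ is balanced in $M$ for $h=1,2$.*

**Proof.** Among the partitions obeying the size bounds, choose those minimizing $|F_1\cap B_1|+|F_2\cap B_2|$. Suppose that $(F_1,B_1)$, say, is not balanced. Take $i\in F_1\cap B_1$ and $j\in M\setminus(F_1\cup B_1)$. As $F$ meets $B$, we have $F\cup B=M$, so by symmetry we may assume $j\in F_2$. Exchange $i$ and $j$ between $F_1$ and $F_2$. Since $j\notin B_1$ and $i\notin B_2$, the sum decreases, a contradiction. □

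Here is the theorem to be proved.

**Theorem 1 (Hadjar [6])** *For every strongly connected series-parallel digraph $G$ and every terminal set $S$, we have $DSESP(G,S)=DP(G,S)$.*

We derive it from a statement in which terminals do not appear. A *network* with root $r$ is obtained from a 2-tree grown from an edge incident with $r$, by replacing each edge with two anti-parallel arcs and giving each arc $e$ an integer capacity $x(e)\ge0$. Fix an integer $k\ge1$ and call $1,\dots,k$ *colours*. For every node $z$, put

$$\mu(z)=\min\big(\{k\}\cup\{x(\delta^+(W)) : W\text{ separates }z\text{ and }r\}\big).$$

Here $W$ may contain either one of $z$ and $r$. Note that $\mu(r)=k$.

**Proposition 1** *In any network, one can assign a set of colours $M(z)$ to each node $z$, and a set of colours $C(e)$ to each arc $e$, so that:*

(i) *$|M(z)|=\mu(z)$ and $|C(e)|\le x(e)$;*

(ii) *for each $i\in M(z)$, the arcs $e$ with $i\in C(e)$ contain a dipath from $r$ to $z$ and a dipath from $z$ to $r$;*

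(iii) *for adjacent nodes $z,z'$, one of $M(z),M(z')$ includes the other, and $(C(z,z'),C(z',z))$ is balanced in the smaller one.*

**Proof.** We use induction on the number of nodes. If the only nodes are $r$ and $z$, give all colours to $r$, and give the same $\mu(z)$ colours to $z$ and to both arcs.

Otherwise, let $v\ne r$ be the last node of the 2-tree. It has exactly two neighbours $u$ and $w$, which are adjacent. Name them so that $\mu(w)\le\mu(u)$, and write

$$a=x(u,v),\qquad b=x(v,w),\qquad c=x(w,v),\qquad d=x(v,u).$$

Put $\ell=\min\{\mu(v),\mu(w)\}$ and $t=\mu(v)-\ell$. The set $\{v\}$ and its complement give

$$a+c\ge \ell+t,\qquad b+d\ge \ell+t.\tag{4}$$

If a set separates $v$ and $r$, then either it separates one of $u,w$ from $r$, or its dicut contains both arcs entering $v$ or both arcs leaving $v$. Hence $\mu(v)\ge\min\{\mu(w),a+c,b+d\}$. With (4), this gives

$$\ell=\min\{\mu(w),\,a+c,\,b+d\}.\tag{5}$$

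The node $v$ will share $\ell$ colours with $w$. In its other $t$ colours it will be attached to $u$ by the two arcs $(u,v)$ and $(v,u)$. The first claim shows that the capacity needed for this can be set aside.

**Claim 1** *Suppose $t>0$. Then:*

(a) *$a-t$ and $d-t$ are nonnegative, and their sum is at least $\ell$;*

(b) *$\mu(u)\ge\mu(v)$;*

(c) *lowering $x(u,v)$ and $x(v,u)$ by $t$ leaves $\mu(z)$ unchanged for every $z\neq v$.*

**Proof.** Since $\mu(w)=\ell<k$, some set $Y$ of capacity $\ell$ separates $w$ and $r$. Reversing all arcs changes neither $\mu$ nor the claim. So, reversing the arcs and complementing $Y$ if necessary, we may assume $w\in Y$ and $r\notin Y$.

The set $Y\cup\{v\}$ has capacity at least $\mu(v)=\ell+t>\ell$. Hence $v\notin Y$. Also $u\notin Y$, since otherwise $\delta^+(Y\cup\{v\})\subseteq\delta^+(Y)$. The capacity of $Y\cup\{v\}$ is therefore $\ell-c+d$, and so $d-t\ge c$. Moreover $a-t\ge\ell-c\ge0$, by (4) and because $(w,v)\in\delta^+(Y)$. This proves (a).

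For a set $U$ separating $u$ and $v$, define

$$U^*=\begin{cases}U\setminus\{v\}&\text{if }v\in U,\\ U\cup Y\cup\{v\}&\text{if }u\in U.\end{cases}$$

Passing from $U$ to $U^*$ moves $v$ to the side of $u$, and moves no node outside $Y\cup\{v\}$. In particular, it moves neither $u$ nor $r$. Furthermore,

$$x(\delta^+(U^*))\le x(\delta^+(U))-t.\tag{6}$$

Indeed, in the first case the dicut loses $(v,u)$ and gains at most $(w,v)$, and $d-c\ge t$. In the second case, every arc leaving $U^*$ lies in $\delta^+(U)\setminus\{(u,v)\}$ or in $\delta^+(Y)\setminus\{(w,v)\}$. Thus $U^*$ has capacity at most $x(\delta^+(U))-a+\ell-c$, and (4) gives (6).

If a set $U$ separates $u$ and $r$, then either $U$ separates $v$ and $r$, or $U^*$ is defined and does so. In both cases $x(\delta^+(U))\ge\mu(v)$, which proves (b).

In (c), only the sets $U$ separating $u$ and $v$ lose capacity, and each loses exactly $t$. Suppose such a set separates $r$ and a node $z\ne v$. If $z\notin Y$, then $U^*$ also separates $z$ and $r$, and (6) gives $x(\delta^+(U))-t\ge\mu(z)$. If $z\in Y$, then $\mu(z)\le x(\delta^+(Y))=\ell$. As $U$ separates one of $u,v$ from $r$, part (b) gives $x(\delta^+(U))-t\ge\mu(v)-t=\ell\ge\mu(z)$. □

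Now, whether or not $t>0$, lower $x(u,v)$ and $x(v,u)$ by $t$. Then delete $v$, and add

$$p=\min\{a-t,\,b\}\qquad\text{and}\qquad q=\min\{c,\,d-t\}$$

to the capacities of $(u,w)$ and $(w,u)$ respectively. The result is a smaller network with root $r$.

**Claim 2** *Every node of the smaller network keeps its value of $\mu$.*

**Proof.** The lowering does nothing if $t=0$, and is covered by Claim 1(c) otherwise. The capacity of a set $U$ after the deletion is the smaller of the capacities of $U$ and $U\cup\{v\}$ just before it. So the deletion also preserves $\mu$. □

Colour the smaller network by induction. Then $M(w)\subseteq M(u)$, and the colour sets of $(u,w)$ and $(w,u)$ form a balanced pair in $M(w)$. By Lemma 2, this pair splits into two pairs balanced in $M(w)$. The first respects the original capacities of $(u,w)$ and $(w,u)$, and we leave it on these arcs. The second, $(F,B)$, satisfies $|F|\le p$ and $|B|\le q$, and will be routed through $v$.

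By (5), $|F\cup B|\le\min\{\mu(w),p+q\}\le\ell$. We can thus choose a set $L$ of $\ell$ colours with $F\cup B\subseteq L\subseteq M(w)$. The pair $(F,B)$ is still balanced in $L$, so we order $L$ with $F$ initial and $B$ final. We also choose a set $R$ of $t$ colours in $M(u)\setminus M(w)$, which is possible by Claim 1(b) when $t>0$. Set $M(v)=L\cup R$ and

$$\begin{aligned}
C(u,v)&=R\cup\{\text{first }a-t\text{ colours of }L\}, &\qquad C(v,w)&=\{\text{first }b\text{ colours of }L\},\\
C(v,u)&=R\cup\{\text{last }d-t\text{ colours of }L\}, &\qquad C(w,v)&=\{\text{last }c\text{ colours of }L\},
\end{aligned}$$

where a segment of length greater than $\ell$ means all of $L$. All other colour sets are kept.

Property (i) holds by construction and Claim 2.

For (ii), note that $F\subseteq C(u,v)\cap C(v,w)$ and $B\subseteq C(w,v)\cap C(v,u)$. A dipath that used a colour removed from $(u,w)$ or $(w,u)$ can therefore pass through $v$ instead, so (ii) holds for every $z\ne v$. Each colour of $R$ belongs to $M(u)$ and appears on both $(u,v)$ and $(v,u)$. Each colour of $L$ belongs to both $M(u)$ and $M(w)$. It appears on an arc entering $v$ and on an arc leaving $v$, because $(a-t)+c\ge\ell$ and $b+(d-t)\ge\ell$ by (4). Hence (ii) holds for $v$ too.

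Property (iii) remains to be checked only for $vw$ and $uv$. If $t=0$, then $M(v)=L\subseteq M(w)\subseteq M(u)$, and each of the two pairs consists of an initial and a final segment of $L$. If $t>0$, then $L=M(w)\subseteq M(v)\subseteq M(u)$. The pair on $vw$ again consists of an initial and a final segment of $L$, and the pair on $uv$ covers $M(v)$ by Claim 1(a). This proves the proposition. □

**Corollary 1** *Let $G=(V,A)$ be a strongly connected series-parallel digraph with terminal set $S$, $|S|\ge2$. Let $k\ge1$ be an integer, and let $x\in\mathbb Z^A_+$ give capacity at least $k$ to every Steiner dicut. Then there are Steiner equivalent subgraphs $T_1,\dots,T_k$ such that each arc $e$ belongs to at most $x(e)$ of them.*

**Proof.** Choose $r\in S$ and apply Lemma 1 to the underlying simple graph of $G$. In the resulting network, give each arc $(z,z')$ the total capacity of the arcs of $G$ from $z$ to $z'$, or zero if there are none. All node sets keep their capacities, so $\mu(z)=k$ for every terminal $z$. Apply Proposition 1, and distribute each set $C(z,z')$ among the arcs of $G$ from $z$ to $z'$ within their capacities. Let $T_i$ consist of the arcs with colour $i$. By (i) and (ii), it joins every terminal to $r$ in both directions. □

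**Proof of Theorem 1.** If $|S|<2$, both polyhedra equal $\mathbb R^A_+$, so assume $|S|\ge2$. Clearly $DSESP(G,S)\subseteq DP(G,S)$, and both have recession cone $\mathbb R^A_+$. It thus suffices to show that every extreme point $\bar x$ of $DP(G,S)$ lies in $DSESP(G,S)$. Choose an integer $k\ge1$ such that $k\bar x$ is integral, and apply Corollary 1 to $k\bar x$. The average of the incidence vectors of $T_1,\dots,T_k$ is at most $\bar x$, as required. □

The description of the polytope, also given in [6], follows in the same way.

**Corollary 2** *For every strongly connected series-parallel digraph $G$ and every terminal set $S$, we have $SESP(G,S)=P(G,S)$.*

**Proof.** If $|S|<2$, both are the unit cube. Otherwise, let $\bar x$ be an extreme point of $P(G,S)$, and take $k$ and $T_1,\dots,T_k$ as above. Since $k\bar x(e)\le k$, we can add each arc $e$ to further subgraphs $T_i$ until it lies in exactly $k\bar x(e)$ of them. The average of their incidence vectors is then $\bar x$. □

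## 3 The Steiner dicuts and total dual integrality

Assume $|S|\ge2$, and let $DSCP(G,S)$ be the dominant of the convex hull of the incidence vectors of Steiner dicuts. Its points satisfy

$$\begin{cases}y(A')\ge1&\text{for every minimal Steiner equivalent subgraph }(V,A'),\\ y(e)\ge0&\text{for every }e\in A.\end{cases}\tag{7}$$

For strongly connected series-parallel digraphs, Hadjar [6] deduced from Theorem 1 and blocking theory that (7) describes $DSCP(G,S)$. Corollary 1 gives this directly, with integer dual solutions.

**Corollary 3** *If $G$ is strongly connected and series-parallel and $|S|\ge2$, then system (7) is totally dual integral and describes $DSCP(G,S)$.*

**Proof.** Consider minimizing $xy$ subject to (7), where $x\in\mathbb Z^A$. The minimum is finite only if $x\ge0$. In that case, let $k$ be the least capacity of a Steiner dicut. Corollary 1 gives $k$ subgraphs (we take none if $k=0$), which we may shrink to minimal ones. They form an integer dual solution of value $k$, while a Steiner dicut of least capacity is a primal solution of the same value. Both are therefore optimal. So (7) is totally dual integral, and every integer objective has the same infimum over (7) as over $DSCP(G,S)$. The two rational polyhedra thus coincide. □

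## 4 Concluding remarks

Besides elementary facts on polyhedra, the proof of Theorem 1 relies on one outside result, the completion of a graph with no $K_4$ minor to a 2-tree. In particular, it does not assume Chopra's theorem for $S=V$. In that case $\mu\equiv k$ and $t=0$ at every step, so Claim 1 is not needed at all.

The balance condition in (iii) is what allows a single extension rule. Suppose that $k=2$, that $\mu\equiv2$ and that $a=b=c=d=1$. If one colour had to pass through $v$ in both directions, it would use all four arcs at $v$ and leave none for the other colour. Balance excludes this, and Lemma 2 shows that it can be maintained.

With unit capacities, Corollary 1 says that a strongly connected series-parallel digraph whose Steiner dicuts all have at least $k$ arcs contains $k$ arc-disjoint strongly connected subgraphs, each containing $S$. Sun, Gutin and Zhang [10, Problem 5.2] ask what lower bound on the cuts guarantees $k$ such subgraphs in a general digraph. For series-parallel digraphs, the obviously necessary bound $k$ is therefore sufficient.

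## References

[1] J. Bang-Jensen, A. Frank and B. Jackson, Preserving and increasing local edge-connectivity in mixed graphs, *SIAM J. Disc. Math.*, 8 (1995), pp. 155–178.

[2] S. Chopra, The equivalent subgraph and directed cut polyhedra on series-parallel graphs, *SIAM J. Disc. Math.*, 5 (1992), pp. 475–490.

[3] D. de Werra, Balanced schedules, *INFOR*, 9 (1971), pp. 230–237.

[4] R. Diestel, *Graph Theory*, 5th edition, Springer (2017).

[5] M. X. Goemans, Arborescence polytopes for series-parallel graphs, *Discrete Appl. Math.*, 51 (1994), pp. 277–289.

[6] A. Hadjar, The Steiner equivalent subgraph polyhedra for series-parallel digraphs, *Les Cahiers du GERAD*, G–2005–72, HEC Montréal (2005).

[7] O. Lee and Y. Wakabayashi, Note on a min-max conjecture of Woodall, *J. Graph Theory*, 38 (2001), pp. 36–41.

[8] F. Margot, A. Prodon and Th. M. Liebling, Tree polytope on 2-trees, *Math. Programming*, 63 (1994), pp. 183–191.

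[9] F. Margot and M. Schaffers, Integrality proof with a silicon flavor for polytopes on graphs definable by composition, Report RO910524, E.P.F. Lausanne (1993).

[10] Y. Sun, G. Gutin and X. Zhang, Packing strong subgraph in digraphs, arXiv:2110.12783 (2021).
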